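# Tight Bounds for Divide-and-Conquer Partitioning of a Rectangle with Interior Points

Claude

*Autonomous unpublished manuscript*

*Abstract:* A rectangle containing a finite set of points is to be cut into rectangles, with every point on a cut and with minimum total cut length. Gonzalez and Zheng gave a divide-and-conquer algorithm with approximation bound 3+√3. They found no instance worse than 3.5 and conjectured that their analysis could be improved. We construct instances which show that 3+√3 is the exact worst-case ratio. We then consider all divide-and-conquer rules in which a step creates at most k subproblems, each a rectilinear region (possibly disconnected) with at most m corners. The best worst-case ratio of such a rule, with no limit on its running time, is 1+Θ(1/(m log k)). The lower bound holds even for non-corectilinear points. In particular, when the subproblems are rectangles, 2^{Θ(1/ε)} pieces per step are necessary and sufficient for ratio 1+ε as ε → 0.

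*Keywords:* Approximation algorithms, rectangular partitions, divide-and-conquer, lower bounds.

## *Introduction.*

Many geometric optimization problems are attacked by cutting the input into a few simple parts and solving each part separately. Such algorithms are easy to describe, but an early cut cannot be withdrawn, and it is natural to ask how much this costs. We study the question for minimum edge length rectangular partitions, which Lingas, Pinter, Rivest and Shamir [LPRS] introduced in connection with VLSI routing.

In the *RG-P problem* we are given a rectangle and a finite set of points inside it. We must divide the rectangle into smaller rectangles, none with a given point in its interior, using segments of least total length. The problem is NP-hard [LPRS]. The *RG-NLP problem* is the special case in which the points are *non-corectilinear*, that is, no two lie on a common horizontal or vertical line.

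Gonzalez and Zheng [GZ85] proposed the recursive algorithm PARTITION for RG-P. It makes *simple cuts*, which produce two pieces, and *compound cuts*, which produce three. Their approximation bound is 5 without compound cuts and 3+√3 with them, and their worst example approaches 3.5. They conjectured that the analysis could be improved, and showed that this would require a different lower bound on the optimum. Their work raises two questions. Is PARTITION better than its bound? And how much can be gained from more elaborate compound cuts?

Later work settled some related cases. Gonzalez, Razzazi and Zheng [GRZ] gave another cutting rule whose ratio in the plane is exactly 4. The best *guillotine* partition, in which every step divides a rectangle into two rectangles, has worst-case ratio between 3/2 and 7/4 (see [GZ89], [GZ07]). Mitchell's m-guillotine method [M] attaches boundary conditions to the subproblems and achieves 1+O(1/m), which yields a polynomial time approximation scheme (see [DKH]).

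For the second question we allow a step to produce up to k pieces, each with up to m corners, in any arrangement. We call the result an *(m,k)-recursive partition*. The case m = 4 corresponds to the hierarchical floorplans of order k [BK]. Recursion on polygons of bounded complexity was used by Adamaszek and Wiese [AW] for independent sets of rectangles. We know of no earlier lower bound on edge length for general m and k. The table summarizes the worst-case ratios.

| Algorithm or class | Earlier bounds | This paper |
|---|---|---|
| PARTITION | between 3.5 and 3+√3 | exactly 3+√3 |
| PARTITION with simple cuts only | between 3.5 and 5 | at least 4 |
| best (4,k)-recursive partition | at most 7/4 | 1+Θ(1/log k) |
| best (m,k)-recursive partition | at most 7/4; compare [M] | 1+Θ(1/(m log k)) |

Section III answers the first question. Section IV contains the main lower bound, which uses a single RG-NLP instance, of size polynomial in m and k, for all rules with these parameters. Section V gives the matching upper bound. That bound allows disconnected pieces in general, but connected pieces suffice when m = 4 or k ≥ m². The constants hidden by Θ are absolute but far apart, and we do not improve the known bounds for guillotine partitions.

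## *II. Preliminaries.*

All rectangles are closed, axis-parallel and of positive area. Two sets *overlap* if their interiors meet. An instance is a pair I = (R,P), where P is a nonempty finite set in the interior of the rectangle R. A *rectangular partition* of I is a tiling of R by finitely many rectangles, called *faces*, none of which has a point of P in its interior. We identify it with its set E of *edges*, the parts of the face boundaries not on ∂R, and write L(E) for their total length. The optimal length is L_opt(I).

A *region* is a nonempty finite union of rectangles. It may be disconnected and may have holes. For a region Q and a point p, let χ_NE be 1 if Q contains a small square with lower left corner p, and 0 otherwise. Define χ_NW, χ_SW and χ_SE in the same way, and put

$$\kappa_Q(p)=\chi_{NE}-\chi_{NW}+\chi_{SW}-\chi_{SE}.$$

The *number of corners* of Q is Σ_p |κ_Q(p)|. Thus a convex or reflex corner counts once, and a point where exactly two opposite quadrants are present counts twice. We use two facts.

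**(C1)** The boundary of a region with m corners is a union of m segments. Indeed, if the boundary is broken at the corners, then 2|κ_Q(p)| segments end at p.

**(C2)** If Q is tiled by regions Q₁, …, Q_r, then each of these r+1 regions has at most as many corners as the other r together. This follows from κ_Q = Σ κ_{Q_i}.

Let m ≥ 4 and k ≥ 2 be integers. A rectangular partition is *(m,k)-recursive* if its faces are the leaves of a finite rooted tree of regions such that:

1. the root is R;
2. every node has at most m corners; and
3. every internal node has at most k children, and they tile it.

The boundary of every node, apart from ∂R, consists of edges of the partition. Let L_{m,k}(I) be the infimum of the lengths of the (m,k)-recursive partitions of I, and let

$$\rho(m,k)=\sup_I \frac{L_{m,k}(I)}{L_{opt}(I)}.$$

The (4,2)-recursive partitions are the guillotine partitions. We use two published results: PARTITION always returns a solution of length at most (3+√3)L_opt(I) [GZ85, Theorem 3.1], and ρ(4,2) ≤ 7/4 [GZ89].

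## *III. A Worst-Case Example for Algorithm PARTITION.*

We first recall the algorithm. Let θ = 1/(1+√3) ≈ 0.366, so that 4+2θ = 3+√3. Given a rectangle with points in its interior, rotate it so that its width X is at least its height. Select a point p whose abscissa is nearest to that of the center.

- Suppose that p is within θX of a vertical side and that some point is farther than p from that side. Then make a compound cut, consisting of vertical chords through p and through the next abscissa beyond p.
- Otherwise make a simple cut, consisting of the vertical chord through p.

The algorithm then recurses on the pieces that still have points in their interiors. We write E_apx(I) for its output. In our example the longer side and the nearest abscissa are always unique, so tie-breaking plays no part.

Example 3.2 of [GZ85] makes the algorithm build a square grid and then spend about 2+2θ on four points in each square. We reuse this four-point configuration. The difficulty is that every cut of the grid must be caused by a point, and the optimal solution has to cover those points too. We arrange the competing solution in small pinwheels, so that it covers them at almost no extra cost.

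*Example 3.1:*

Let t be a power of two, let 0 < ε ≤ 1/100, and put δ = ε/2. Divide a 2t × 2t square into t² *blocks* of size 2 × 2, colored as a checkerboard. In a white block, with coordinates measured from its center, consider the four segments

$$\{\epsilon\}\times[-\epsilon,1],\qquad [-1,\epsilon]\times\{\epsilon\},\qquad \{-\epsilon\}\times[-1,\epsilon],\qquad [-\epsilon,1]\times\{-\epsilon\}.$$

They form a pinwheel around the square [−ε,ε]². Place three *guide points* on them, at (0,ε), (−ε,δ) and (ε,−δ).

The block is tiled by the following four *cells*. Each cell is traversed, parallel to its longer side, by one of the segments.

| Cell | Width × height | Line of the traversing segment |
|---|---|---|
| [0,1] × [−δ,1] | 1 × (1+δ) | x = ε |
| [−1,0] × [δ,1] | 1 × (1−δ) | y = ε |
| [−1,0] × [−1,δ] | 1 × (1+δ) | x = −ε |
| [0,1] × [−1,−δ] | 1 × (1−δ) | y = −ε |

In each cell place four points on the traversing segment, at the fractions

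$$1/5,\qquad \theta-\epsilon,\qquad 1-\theta+2\epsilon,\qquad 4/5$$

of the way through the cell, starting from the end near the center of the block.

A black block is the mirror image of a white block under x ↦ −x. We also place a point wherever a segment meets a side shared by two blocks. Finally, we stretch the whole picture horizontally by the factor 1+ε/4. This makes each block wider than it is tall, and does not change which side of a cell is longer. Call the resulting instance I. We continue to use the coordinates before stretching.

*Lemma 3.1:* L_opt(I) ≤ 4t²(1+ε)(1+ε/4).

*Proof:* The segments of a white block reach its top, bottom, right and left sides at the offsets ε, −ε, −ε and ε, respectively. The segments of a black block reach its bottom, top, left and right sides at the same respective offsets. Hence every segment continues straight into the neighboring block.

Every maximal segment therefore ends on ∂R or in the relative interior of a perpendicular segment. The faces are rectangles: one at the center of each block, and one at each vertex of the grid of blocks. All points lie on the segments, whose length before stretching is 4(1+ε) per block. ∎

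*Lemma 3.2:* L(E_apx(I)) ≥ 4t²(3+√3−4ε−1/t).

*Proof:* Stretching does not shorten any cut, so we may measure lengths before stretching.

Consider a rectangle made of more than one block, whose numbers of rows and columns are powers of two. The line bisecting its longer side runs between blocks and contains a point interior to the rectangle. The algorithm makes a simple cut along that line. It therefore draws all the boundaries between blocks, of total length 4t(t−1).

Now consider a white block; black blocks are symmetric. The guide point (0,ε) causes a simple cut along x = 0. The left half is taller than it is wide. Its guide point has |y| = δ and its other points have |y| ≥ ε, so it is cut along y = δ. Likewise the right half is cut along y = −δ. These three cuts have total length 4 and produce the four cells.

In a cell, the point nearest the middle of the longer side is the one at fraction θ−ε. The algorithm makes a compound cut through the second and third points, of length at least 2(1−δ) = 2−ε. Each outer piece contains one point, and its shorter side is parallel to the traversing segment. The two remaining cuts therefore have lengths at least θ−ε and θ−2ε. So a cell costs at least 2+2θ−4ε, and the total is at least

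$$4t(t-1)+4t^2+4t^2(2+2\theta-4\epsilon)=4t^2(4+2\theta-4\epsilon-1/t).$$ ∎

*Theorem 3.1:* Over the instances I of RG-P, the supremum of L(E_apx(I))/L_opt(I) is exactly 3+√3.

*Proof:* Let t → ∞ and ε → 0 in lemmas 3.1 and 3.2. The upper bound is Theorem 3.1 of [GZ85]. ∎

If compound cuts are disabled, the algorithm produces the same cells. It cuts each cell through its second point, and then cuts both pieces along the traversing segment. A cell then costs 2−O(ε), so this variant has worst-case ratio at least 4.

## *IV. A Lower Bound for All (m,k)-Recursive Partitions.*

Fix m ≥ 4 and k ≥ 2, and put

$$M=16m+1,\qquad J=\lceil\log_2 k\rceil+3,\qquad s=2^JM,\qquad N=10^5MJ.$$

We build a pattern of length O(sm log k) which covers only part of any long straight segment. We then place points which force every solution to draw the pattern twice, up to a small error. Finally we show that an (m,k)-recursive solution must draw a further length Ω(s).

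*Example 4.1:*

Let R = [0,s] × [M,s]. For 0 ≤ j < J, *layer j* is the part of R with 2^jM ≤ y ≤ 2^{j+1}M. Divide it into M rows of squares of side 2^j. Index the squares of a layer by column and row (c,r), starting from (0,0) at its lower left. From this mesh delete, in every layer:

(a) the side between the squares (c,r) and (c+1,r), whenever both exist and c ≡ r (mod 4);

(b) the bottom side of the square (c,r), whenever c ≡ r+2 (mod 4) and that side is not on ∂R.

Let H be the set of remaining edges inside R.

All faces of H are rectangles. Within a layer the deletions form disjoint dominoes in a herringbone arrangement: rule (a) pairs the residues 0 and 1 of c−r, and rule (b) pairs the residues 2 and 3. When rule (b) applies to a square (c,0), the two squares beneath it are (2c,M−1) and (2c+1,M−1) in the previous layer. Since 2c ≡ 0 ≡ M−1 (mod 4), rule (a) has joined these two, and the three squares together form a rectangle.

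Layer j has sM/2^j squares. Counting the bottom and left side of each, we obtain

$$L_0:=L(H)\le 2sMJ. \tag{1}$$

Break H into L₀ *unit segments* with integer endpoints. On each take the N points at distances (i−1/2)/N from one end, for 1 ≤ i ≤ N. Let η = 1/N². Move each point by less than η in each coordinate, so that:

- the points of a horizontal unit segment lie strictly above it;
- the points of a vertical unit segment lie strictly to its right; and
- no two points are corectilinear.

This defines an RG-NLP instance I with NL₀ = O(m³k log²k) points.

The *box* of a unit segment is the open axis-parallel unit square with the same center. Boxes lie in the interior of R, and the boxes of parallel unit segments are disjoint. For a horizontal segment σ, let NEAR(σ) be its length inside the boxes of horizontal unit segments, and let WASTE(σ) be the rest of its length. For a vertical segment use the boxes of vertical unit segments. Both functions extend additively to sets of edges, and

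$$L(E)=\mathrm{NEAR}(E)+\mathrm{WASTE}(E).$$

*Lemma 4.1:* L_opt(I) ≤ (2+1/N)L₀.

*Proof:* Start with H. In each face draw the chord at distance η above the bottom side, unless that side is on ∂R. Likewise draw the chord at distance η to the right of the left side. These chords have total length L₀. Every point now lies in a strip of width η between its unit segment and a chord. Cover it by a segment across that strip. The result is a rectangular partition of length at most 2L₀+NL₀η. ∎

*Lemma 4.2:* Every rectangular partition E of I satisfies

$$\mathrm{NEAR}(E)\ge 2L_0-\frac{8}{N}\bigl(L_0+4L(E)\bigr).$$

*Proof:* Take a horizontal unit segment, and translate coordinates so that its box is B = (0,1) × (−1/2,1/2). Its points have distinct ordinates in (0,η). Every open subinterval of (0,1) of length 4/N contains the abscissas of at least two of them.

Let V be the length of the vertical edges of E in B. Mark the abscissas 0 and 1. Also mark every abscissa at which the vertical edges of E have total length at least 1/4 in B. At most 4V marks lie in (0,1). Hence the abscissas in (0,1) within 2/N of a mark have measure at most (4/N)(4V+1).

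Let x be any other abscissa in (0,1), excluding the finitely many that carry vertical edges. We claim that {x} × (−1/2,1/2) meets at least two horizontal edges. Note first that if a face contains a part of this segment of length at least 1/4, then its horizontal range contains [x−2/N, x+2/N]. Otherwise one of its vertical sides would create a mark within 2/N of x.

Suppose that the segment meets at most one horizontal edge. There are two cases.

- It meets no edge at a height in (0,η). Then one face contains {x} × [0,η] and extends to height 1/2 or to height −1/2. This face has a point in its interior.
- It meets an edge at a height y in (0,η). Then the faces above and below that edge each contain at least 1/4 of the segment. Two points have abscissas in (x−2/N, x+2/N), and at most one of them has ordinate y. The other is interior to one of the two faces.

Both cases are impossible, which proves the claim. Thus the horizontal edges in B have length at least 2−(8/N)(4V+1).

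The same argument applies to vertical unit segments with the axes exchanged. Since the boxes of parallel unit segments are disjoint, the quantities V sum to at most L(E) over all unit segments. The lemma follows by addition. ∎

*Lemma 4.3:* Let σ be a horizontal or vertical segment in R, all of whose points have height at most M+t. Then

$$\mathrm{WASTE}(\sigma)\ge L(\sigma)/7-2-t/M.$$

*Proof:* Translate σ perpendicularly to the nearest integer line, obtaining σ′. If σ is midway between two integer lines, or if the line of σ′ contains no segment of H, then all of σ is wasted. Otherwise WASTE(σ) is the length of σ′ not covered by H.

Divide the part of this line in R into *links*. A horizontal line is the bottom of a row, and its links are the bottom sides of the squares in that row. The links of a vertical line are its intersections with the rows. Apart from its endpoints, a link is either entirely covered by H or entirely uncovered.

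Order the links from left to right, or from bottom to top. Their lengths do not decrease. By rules (a) and (b), any four consecutive links in one layer include an uncovered one. Any seven consecutive links include four in one layer, so at most six consecutive links are covered. A link of length 2^j lies at height at least 2^jM. Hence the links meeting σ′ have length at most u = 2+t/M.

Consider the maximal covered intervals of positive length in σ′. Each, except possibly the last, is followed within σ′ by a whole uncovered link at least one sixth as long. The last has length at most 6u. Therefore

$$L(\sigma)-\mathrm{WASTE}(\sigma)\le 6\,\mathrm{WASTE}(\sigma)+6u,$$

which gives the bound. ∎

For a region Q ⊆ R, let BASE(Q) be the length of its intersection with the bottom side of R.

*Lemma 4.4:* If Q has at most m corners and BASE(Q) ≤ s/2, then

$$\mathrm{WASTE}(\partial Q\setminus\partial R)\ge \mathrm{BASE}(Q)/14-2m.$$

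*Proof:* Let t = BASE(Q), which we may assume positive. The open strip S = (0,s) × (M,M+t) lies in the interior of R. We first show that ∂Q ∩ S has length at least t.

Consider the horizontal lines through S that contain no corner of Q. If each of them meets ∂Q within S, then the vertical sides of Q have length at least t in S. Otherwise the part in S of one such line lies entirely outside Q or entirely inside Q.

If it lies outside, then for all but finitely many x with (x,M) ∈ Q, the vertical segment from (x,M) to the line crosses a horizontal side of Q within S. These sides therefore have length at least t in S. If the line lies inside, the same argument for the abscissas with (x,M) ∉ Q gives length at least s−t ≥ t.

By (C1), ∂Q ∩ S consists of at most m segments. By lemma 4.3 their waste is at least t/7−m(2+t/M). Since M > 14m, this is at least t/14−2m. ∎

*Lemma 4.5:* Every (m,k)-recursive partition E of I has WASTE(E) ≥ s/100.

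*Proof:* Start at the root of the tree, and move to a child with BASE greater than s/2 for as long as one exists. Let Q be the node at which we stop.

Suppose that Q is internal. Each child has BASE at most s/2, and these values sum to more than s/2. Apart from finitely many points, a point lies on the boundaries of at most two children. We sum lemma 4.4 over the children and use s ≥ 128mk:

$$\mathrm{WASTE}(E)\ge\frac12\Bigl(\frac{s}{28}-2mk\Bigr)\ge\frac{s}{56}-\frac{s}{128}>\frac{s}{100}.$$

Suppose instead that Q is a leaf. Then it is a rectangle of width greater than s/2 standing on the bottom of R. In the lowest row, H has a vertical unit segment at every interior integer abscissa not congruent to 1 modulo 4. Since Q has no point in its interior, its height is less than 1. Its top side belongs to E, and lemma 4.3 with t = 1 gives WASTE(E) ≥ s/14−3. This exceeds s/100 because s > 1000. ∎

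*Theorem 4.1:* For all m ≥ 4 and k ≥ 2 there is an RG-NLP instance I with O(m³k log²k) points on which every (m,k)-recursive partition E satisfies

$$L(E)\ge\Bigl(1+\frac{10^{-5}}{m\log_2k}\Bigr)L_{opt}(I).$$

*Proof:* Take the instance of example 4.1. By lemma 4.5 and (1),

$$\mathrm{WASTE}(E)\ge \frac{L_0}{200MJ}=\frac{500L_0}{N}.$$

If L(E) ≤ 3L₀, then lemma 4.2 gives NEAR(E) ≥ (2−104/N)L₀, and so L(E) ≥ (2+396/N)L₀. The last inequality also holds if L(E) > 3L₀. By lemma 4.1,

$$\frac{L(E)}{L_{opt}(I)}\ge\frac{2+396/N}{2+1/N}\ge1+\frac{100}{N}=1+\frac{1}{1000MJ}.$$

It remains to note that M ≤ 17m and J ≤ 5 log₂k. ∎

## *V. A Matching Upper Bound.*

We now refine an arbitrary rectangular partition E into an (m,k)-recursive one. A refinement of a feasible partition is feasible, so the points can be ignored. We use randomly shifted nested grids, in the manner of Arora [A]. Abed et al. [ACC] applied such grids to the guillotine separation of squares. We also choose the scale of the grids at random, a device familiar from tree embeddings [FRT].

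If the edges of E contain a full chord of R, we cut along it and treat the two sides by induction on the number of faces. A single face needs no cut. It therefore suffices to prove lemmas 5.1 and 5.2 when no face spans the width X or the height Y of R. In that case every horizontal or vertical line through R meets a perpendicular edge, so X+Y ≤ L(E). Writing a(F) ≤ b(F) for the side lengths of a face F, we obtain

$$\sum_F\bigl(a(F)+b(F)\bigr)=L(E)+X+Y\le 2L(E). \tag{2}$$

Let K ≥ 2 and q ≥ 1 be integers. Choose u uniformly in [0,1), and put d_j = q·max(X,Y)·K^{u−j} for j ≥ 0. Then choose a point uniformly in [0,d₀)², and let G_j be the square grid of spacing d_j through that point. Each cell of G_j consists of K² cells of G_{j+1}, and R overlaps at most four cells of G₀. With probability one no grid line contains a side of a face, and we assume this.

A face F is *small at level j* if q·a(F) ≤ d_j, and *large* otherwise. Every face is small at level 0. Let j(F) be the last level at which F is small, and let GRID(F) be the length of G_{j(F)} inside F.

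Given u, the expectation of GRID(F) is 2a(F)b(F)/d_{j(F)}. Moreover d_{j(F)} = q·a(F)·K^v, where v is uniform in [0,1). Integrating over v, we find

$$\mathrm{Ex}[\mathrm{GRID}(F)]\le\frac{2b(F)}{q\ln K},\qquad \mathrm{Ex}\Bigl[\sum_{j>j(F)}d_j\Bigr]=\frac{\mathrm{Ex}[d_{j(F)}]}{K-1}=\frac{q\,a(F)}{\ln K}. \tag{3}$$

*Lemma 5.1:* E has a (16q+4, 2K²)-recursive refinement of length at most (1+4/(q ln K))L(E).

*Proof:* Cut each face F along G_{j(F)}, and call the resulting rectangles *fragments*. By (2) and (3), some choice of the grids gives the stated length. We must arrange the fragments in a tree.

A fragment *straddles* a cell C of G_j if it overlaps C without being contained in it. We claim that at most 4q fragments straddle C. Fragments of faces that are small at level j do not straddle it. A large face F has at most one fragment overlapping C, since C lies in a single cell of G_{j(F)}. So it suffices to count the large faces whose interiors meet ∂C. At most four contain a corner of C. Each of the others occupies an interval longer than d_j/q on a side of C, so there are at most q−1 of them per side. This proves the claim.

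Let Q(C) be the union of the fragments contained in C. It is obtained from C ∩ R by removing at most 4q nonoverlapping rectangles. By (C2) it has at most 16q+4 corners.

A fragment contained in C is either contained in one of the K² subcells C′ of C, or straddles one of them. Assign each fragment of the second kind to one subcell that it straddles, and let D(C′) be the union of those assigned to C′. The children of Q(C) are the nonempty sets among the Q(C′) and the D(C′). There are at most 2K² of them. The root R is divided in the same way, using the at most four cells of G₀ that it overlaps.

Each D(C′) consists of at most 4q fragments. We take it apart by two-way steps, removing one fragment at a time, and all regions that arise have at most 16q corners. Finally, Q(C) is empty once C is small enough. Hence the tree is finite and its leaves are the fragments. ∎

*Lemma 5.2:* E has a (4, 8K²)-recursive refinement of length at most (1+6/ln K)L(E).

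*Proof:* Take q = 1. A *j-window* is a rectangle in R that lies in one cell of G_j and overlaps no face that is large at level j. The first step cuts R along G₀ into at most four 0-windows.

Let W be a (j−1)-window, and let "large" refer to level j. Both sides of a large face exceed d_j, so its interior contains a corner of every cell of G_j that it overlaps. Thus at most four large faces overlap one cell, and at most (K+1)² overlap W. For each large face F overlapping W, we make W ∩ F a leaf.

To divide the rest of W, consider a cell C of G_j that overlaps W. Extend the vertical sides of the large faces overlapping W ∩ C. At most one such line per face passes through the interior of C, so they divide W ∩ C into at most five slabs. A large face that overlaps a slab spans its width. Being taller than the slab, it also contains the slab's top or bottom side. After the large faces are removed, what remains of a slab is therefore empty or a single rectangle, which is a j-window.

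These windows and the leaves W ∩ F are the children of W. There are at most 5K²+(K+1)² ≤ 8K² of them. The process ends once all faces are large.

Every added edge lies on the boundary of a window. Consider a point z that is interior to a face F and lies on the boundary of a j-window, but not on the boundary of its parent. Then F overlaps the window, so F is small at level j. There are two possibilities.

- The point z lies on G_j. Then it lies on G_{j(F)} and is counted in GRID(F).
- The point z lies on the extension, within a cell C of G_j, of a vertical side of a large face F′. That side meets C but does not contain z, so it ends in C. Hence z lies on the vertical chord of C through a corner of F′. This chord has length d_j, and F′ gives rise to at most four such chords at each level j > j(F′).

The added length is therefore at most Σ_F (GRID(F) + 4Σ_{j>j(F)} d_j). By (2) and (3), its expectation is at most

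$$\sum_F\frac{2b(F)+4a(F)}{\ln K}\le\frac{3}{\ln K}\sum_F\bigl(a(F)+b(F)\bigr)\le\frac{6L(E)}{\ln K}.$$ ∎

*Theorem 5.1:* There are absolute constants c₁, c₂ > 0 such that, for all m ≥ 4 and k ≥ 2,

$$1+\frac{c_1}{m\log_2 k}\le\rho(m,k)\le1+\frac{c_2}{m\log_2 k}.$$

The same bounds hold if the supremum defining ρ is restricted to RG-NLP instances.

*Proof:* The lower bound is theorem 4.1. For the upper bound we apply the lemmas to an optimal partition.

Suppose that k ≥ 32, and let K = ⌊√(k/8)⌋. Then K ≥ 2 and ln K = Ω(log k). If m < 20, use lemma 5.2. If m ≥ 20, use lemma 5.1 with q = ⌊(m−4)/16⌋ = Ω(m).

Suppose that k < 32, so that a bound of 1+O(1/m) suffices. If m < 160, use ρ(m,k) ≤ ρ(4,2) ≤ 7/4. Otherwise use lemma 5.1 with K = 2 and q = ⌊(m−32)/128⌋. Each step has at most eight pieces, and we replace it by two-way steps that remove one piece at a time. By (C2), the intermediate regions have at most 8(16q+4) ≤ m corners. ∎

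*Corollary 5.1:* If m = 4 or k ≥ m², then theorem 5.1 remains true when every region in the tree must have a connected interior (holes are still allowed).

*Proof:* The restriction can only increase ρ, so the lower bound stands. A region with four corners is a rectangle, which settles m = 4.

For k ≥ m², let k′ = ⌊4k/m⌋ ≥ √k, and take an (m,k′)-recursive partition given by theorem 5.1. Replace every node by the closures of the components of its interior. Their numbers of corners add up to that of the node, so there are at most m/4 components, each with at most m corners. A component of a child lies in a single component of its parent. Each new node therefore has at most mk′/4 ≤ k children. The leaves are unchanged, and log k′ ≥ (log k)/2. ∎

## *VI. Discussion.*

The bound 3+√3 for PARTITION cannot be improved by any change in the analysis. In the worst case the algorithm is strictly inferior to the rule of [GRZ].

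More general steps do bring the ratio down to 1, but the two parameters act at very different rates. As ε → 0, ratio 1+ε takes Θ(1/ε) corners when every step produces two possibly disconnected pieces. It takes 2^{Θ(1/ε)} pieces per step when the pieces are rectangles, or have any fixed number of corners. The proof of lemma 4.5 examines only one step of the recursion. The lower bound therefore persists if every subproblem of example 4.1 with BASE at most s/2 is solved optimally by an unrestricted method.

Several questions remain open. Example 3.1 uses corectilinear points, and we do not know the exact ratio of PARTITION on RG-NLP. We have not proved the upper bound for connected pieces for all m and k. The exact value of ρ(4,2) is still undetermined. Finally, we have not analyzed the transformation algorithm TRANS of [GZ85], which does not proceed by bounded recursive steps.
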